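\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}_0}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sat}{sat}

\newtheorem{assum}{Assumption}
\newtheorem{definition}[assum]{Definition}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{lemma}[assum]{Lemma}
\newtheorem{prop}[assum]{Proposition}
\newtheorem{coro}[assum]{Corollary}
\newtheorem{remark}[assum]{Remark}
\newtheorem{problem}[assum]{Problem}

\begin{document}
\title{Mixed-monotone reachability with costate pruning: exact interval hulls in the limit for small uncertainty and regular switching}
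\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers interval over-approximations of the finite-time reachable set of a nonlinear system whose initial state and time-varying inputs lie in intervals of width $r$.
The error of the mixed-monotone approach can be of first order in $r$, even with the best decomposition function.
We also embed the costate in a monotone system, and use its bounds to discard the input values that cannot be the worst case.
For any continuously differentiable system whose initial embedding exists over the horizon, this gives nested over-approximations inside the mixed-monotone one, with computable error bounds.
For $C^2$ systems, first-order accurate Jacobian bounds and small $r$, the error after $k$ refinements is at most $(Cr)^{2k+2}$ under a regular switching condition, which holds on an open dense set of vector fields.
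The interval hull in $\R^n$ is then obtained to accuracy $\varepsilon$ from $O(n\log(1/\varepsilon))$ integrations, without any partitioning.
For input-affine $C^2$ systems and intervals that need not be small, a variant with bisection uses $O(\log(1/\varepsilon))$ integrations per direction, under transversal switching and quadratic growth at the worst case.
The method is worked out on a disturbed unicycle.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec intro}
Abstraction-based control replaces a continuous system by a finite one, whose transitions are obtained by over-approximating reachable sets.
Intervals are convenient for this task since they are cheap to store and to intersect.
Any excess in them may create spurious transitions, so the ideal output is the \emph{interval hull}, the smallest interval containing the reachable set.

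Meyer and Dimarogonas~\cite[Section IV-A]{md} proved that a continuously differentiable system with known Jacobian bounds has an interval over-approximation given by one trajectory of a monotone system of twice the dimension.
This auxiliary system is built from a \emph{decomposition function}, and the best such function was later identified in~\cite{adc}.
Even that function does not give the interval hull.
If the initial state and the inputs range over intervals of width $r$, the excess can be proportional to $r$ (Section~\ref{sec unicycle}), which is the order of magnitude of the reachable set itself.

To go below this limit, we use the fact that each face of the interval hull is determined by one worst-case trajectory, so that the other trajectories need not be enclosed.
For each face we repeat three steps.
\begin{enumerate}
\item Bound the state forward in time, as in~\cite{md}.
\item Bound the costate backward in time, with a second monotone system.
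\item Discard the initial states and, at each time, the input values which these bounds show to violate the maximum principle.
\end{enumerate}

The first contribution is a strengthening of the theorem in~\cite{md}.
For any continuously differentiable system whose initial embedding exists over the horizon, the iteration gives nested over-approximations inside the one of~\cite{md} or~\cite{adc}, each with a computable error bound (Theorem~\ref{th sound}).
For $C^2$ systems with first-order accurate Jacobian bounds and small $r$, the error after $k$ refinements is at most $(Cr)^{2k+2}$, provided that the nominal trajectory is regular (Theorem~\ref{th rate}).
The intervals then converge geometrically to the exact hull.
Regularity holds on an open dense set of vector fields (Proposition~\ref{prop generic}), and it requires neither monotonicity, nor sign-stable sensitivities, nor affine dependence on the inputs.
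The second contribution removes the smallness of $r$ for input-affine $C^2$ systems, under transversal switching and quadratic growth at the worst case, at the price of bisections (Theorem~\ref{th large} and Corollary~\ref{coro large}).

Section~\ref{sec related} compares these results with the literature, and Section~\ref{sec prelim} states the problem.
The pruning iteration is analyzed in Section~\ref{sec pruning} and its variant for large intervals in Section~\ref{sec large}.
Section~\ref{sec unicycle} treats the unicycle of~\cite{md}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related work}
\label{sec related}
Interval bounds from differential inequalities go back to M\"uller~\cite{muller}, see also~\cite{scott}.
The mixed-monotone formulation in~\cite{md} builds on~\cite{coogan,yang}, and the tight decomposition function of~\cite{adc} is optimal within it.
The first-order error can be removed by linearization with a second-order remainder~\cite{althoff}, or by sets that move with the adjoint of the linearization~\cite{hc}.
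Our bound before any pruning is of this kind, and its order $r^2$ is not claimed as new.

Among interval methods, the closest are the sensitivity-based ones~\cite{mca,ma}.
They give the exact hull when the uncertain parameters are constant and the sensitivities are sign-stable.
Here the inputs vary in time, their sensitivities change sign, and the switching times are located by the iteration.
Arbitrary accuracy with time-varying inputs can also be reached by refining discretizations or input parameterizations~\cite{rungger,gonzalez,houska}.
The iteration of Section~\ref{sec pruning} uses neither, and all its steps involve systems of the same dimension.

The maximum principle is used in~\cite{lew} to describe convex hulls of reachable sets when the uncertainty sets have smooth and positively curved boundaries; intervals are handled there by approximation.
Validated enclosures of Pontryagin extremals are computed in~\cite{bertin1,bertin2} for control problems with uncertain parameters, and~\cite{bertin2} propagates optimality conditions backward to contract them.
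Our iteration can also be seen as a set-valued method of successive approximations.
That method is known to converge for classes of weakly controlled or contracting systems~\cite{chernousko,smith}, but it iterates on a single trajectory, which gives an inner bound.

Several ingredients are classical.
The pruning rule extends the monotonicity test of interval optimization~\cite{hansen}.
Lemma~\ref{lem bound} is a Krotov bound~\cite{krotov} with a linear function, and the contraction proof uses an increasing-differences argument~\cite{topkis}.
Section~\ref{sec large} uses redundant states as in~\cite{shen}, and the principle that second-order bounds prevent clustering in branch and bound~\cite{du}.

In summary, what is new to our knowledge is a guaranteed enclosure for time-varying interval inputs which, under the conditions of Theorem~\ref{th rate}, attains every order in $r$ with a number of integrations proportional to that order.

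%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
\label{sec prelim}
Intervals $Y=[\lo Y,\up Y]$ of vectors or matrices are defined componentwise.
We write $|Y|$ for the largest width of a component, $\rad Y=(\up Y-\lo Y)/2$, and $\|\cdot\|$ for the maximum norm.
Sums and products of intervals are those of interval arithmetic.
A map on intervals is \emph{isotone} if it preserves inclusion, and its continuity refers to the endpoints.
The letter $C$ denotes constants that may change from line to line.

\subsection{System description}
Consider
\begin{equation}
\label{eq system}
\dot z=f(z,w),\qquad z(0)\in\cZ,\quad w(t)\in\cW,
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ is continuously differentiable, $\cZ=[\lo z,\up z]$ and $\cW=[\lo w,\up w]$.
The vector $w$ gathers the uncertain control and disturbance inputs, and known constant inputs are absorbed in $f$.
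Let $\cR$ be the set reachable at time $T>0$ with measurable inputs.
Piecewise continuous inputs give the same closure, since step functions are dense in $L^1$.
For $c\in\R^n$, let $J(c)=\sup_{x\in\cR}c^\top x$.
The interval hull of $\cR$ is $\prod_i[-J(-e_i),J(e_i)]$, so it suffices to solve the following problem for $c=\pm e_i$.

\begin{problem}
Given $c$ and $\varepsilon>0$, find $L\le J(c)\le U$ with $U-L\le\varepsilon$.
\end{problem}

As in~\cite{md}, differential equations are assumed to be integrated exactly.
Cost is measured by the number of integrations over $[0,T]$.

\subsection{Monotone embeddings}
\begin{definition}
A \emph{decomposition} of a vector field $F(y,w)$ is a pair $(\lo g,\up g)$ of locally Lipschitz functions of intervals $(Y,W)$ such that:
\begin{itemize}
\item[(D1)] $\lo g(\{y\},\{w\})=\up g(\{y\},\{w\})=F(y,w)$;
\item[(D2)] for $Y'\subseteq Y$ and $W'\subseteq W$, we have $\lo g_i(Y',W')\ge\lo g_i(Y,W)$ if $\lo Y'_i=\lo Y_i$, and $\up g_i(Y',W')\le\up g_i(Y,W)$ if $\up Y'_i=\up Y_i$.
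\end{itemize}
\end{definition}

The function $g$ of~\cite{md} gives one, through $\lo g=g(\lo Y,\lo W,\up Y,\up W)$ and $\up g=g(\up Y,\up W,\lo Y,\lo W)$.
The \emph{tight} decomposition is
\begin{equation}
\label{eq tight}
\up g_i(Y,W)=\max\{F_i(y,w)\mid y\in Y,\ y_i=\up Y_i,\ w\in W\},
\end{equation}
with $\lo g_i$ the minimum over the opposite face.
It is a decomposition for every locally Lipschitz $F$, and it gives the smallest over-approximation among all decompositions~\cite[Theorem 1 and Proposition 2]{adc}.

Let $W(t,Y)$ be an input interval which is bounded, measurable in $t$, isotone in $Y$, and Lipschitz in $Y$ uniformly in $t$.
The associated \emph{embedding} is
\begin{equation}
\label{eq embedding}
\dot{\lo Y}=\lo g(Y,W(t,Y)),\qquad \dot{\up Y}=\up g(Y,W(t,Y)).
\end{equation}
When $\lo Y_i=\up Y_i$, (D1) and (D2) give $\lo g_i\le\up g_i$.
Local solutions of (\ref{eq embedding}) thus remain intervals.
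We need the usual comparison principle in the following form.

\begin{lemma}
\label{lem compare}
Let $Y$ solve (\ref{eq embedding}) on $[0,T]$.
The following solutions, if they start in $Y(0)$, exist on $[0,T]$ and remain in $Y(t)$:
(a) solutions of $\dot y\in\conv F(y,W(t,\{y\}))$;
(b) solutions of (\ref{eq embedding}) with an input interval $W'\subseteq W$.
\end{lemma}
\begin{proof}
Denote the solution by $Y'$, with $Y'=\{y\}$ in case (a).
By (D1) and (D2), the velocity of $\up Y'$ is at most $\up g(Y',W(t,Y'))$, and symmetrically for $\lo Y'$.
Let $Y''$ be the interval hull of $Y\cup Y'$ and
$$e=\sum_i\big((\up Y'_i-\up Y_i)^++(\lo Y_i-\lo Y'_i)^+\big).$$
At almost every time where $\up Y'_i>\up Y_i$, (D2) bounds the velocity of $\up Y'_i$ by
$\up g_i(Y'',W(t,Y''))\le\dot{\up Y}_i+Ce$.
The lower endpoints are treated in the same way.
Hence $\dot e\le Ce$ and $e(0)=0$, so $e=0$.
This confinement also excludes finite escape.
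\end{proof}

Fix any decomposition of $f$, and let $Z^0$ solve its embedding from $\cZ$ with input $\cW$.
The theorem of~\cite{md} is the inclusion $\cR\subseteq Z^0(T)$.
It presupposes the following, which we assume from now on.

\begin{assum}
\label{as exist}
$Z^0$ exists on $[0,T]$.
\end{assum}

We also fix continuous isotone interval matrices $\bA(Z,W)$ and $\bB(Z,W)$ containing $\partial f/\partial z$ and $\partial f/\partial w$ over $Z\times W$.
Constant Jacobian bounds as in~\cite{md} are allowed.

\subsection{Worst-case trajectories}
Since $J(c)$ may not be attained, we use \emph{relaxed} trajectories, which are the solutions of $\dot z\in\conv f(z,\cW)$ starting in $\cZ$.
By Carath\'eodory's theorem and measurable selection, they are the trajectories of $\dot z=\sum_{a=0}^n\lambda_af(z,w^a)$, where $\lambda(t)$ is in the unit simplex and $w^a(t)\in\cW$.

\begin{lemma}
\label{lem pmp}
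Some relaxed trajectory $z^*$ maximizes $c^\top z(T)$, and thus $c^\top z^*(T)\ge J(c)$.
For any such maximizer, $(\lambda,w^0,\dots,w^n)$ can be chosen so that the solution of
$$-\dot p^*=\sum_a\lambda_a\frac{\partial f}{\partial z}(z^*,w^a)^\top p^*,\qquad p^*(T)=c,$$
has the following properties: $z^*(0)$ maximizes $p^*(0)^\top z$ over $\cZ$, and for almost all $t$ each $w^a(t)$ maximizes $p^*(t)^\top f(z^*(t),\cdot)$ over $\cW$.
\end{lemma}
\begin{proof}
The relaxed system has compact initial and control sets and convex velocity sets.
Its trajectories are uniformly bounded by Lemma~\ref{lem compare}.
Filippov's existence theorem~\cite{cesari} thus gives a maximizer.
Pontryagin's principle with free endpoint~\cite{cesari} gives the condition on $z^*(0)$, and states that $\sum_a\lambda_a{p^*}^\top f(z^*,w^a)$ is almost everywhere maximal among all controls.
Every $w^a$ with $\lambda_a>0$ is therefore a maximizer, and the other $w^a$ can be replaced by one of these.
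\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability analysis with costate pruning}
\label{sec pruning}

\subsection{Bounds for a restricted problem}
A \emph{restriction} is a pair $(X,W)$ of an interval $X\subseteq\cZ$ and a measurable interval-valued function $W(t)\subseteq\cW$.
We associate three objects with it:
\begin{itemize}
\item the solution $Z(t)\subseteq Z^0(t)$ of the embedding of $f$ from $X$ with input $W$;
\item the interval matrix $A(t)=\bA(Z(t),W(t))$;
\item the solution $P(t)$, backward from $P(T)=\{c\}$, of the tight embedding of $-\dot p=\tilde A^\top p$, where the matrix $\tilde A\in A(t)$ is the input.
\end{itemize}
The last embedding is evaluated exactly by interval arithmetic.
It has linear growth, so $P$ exists on $[0,T]$.

Let $\hat z$ and $\hat A$ be the midpoints of $Z$ and $A$, and let $q$ solve $-\dot q=\hat A^\top q$ with $q(T)=c$.
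Define
\begin{align}
M&=\max_{z\in X}q(0)^\top z+\int_0^T\!\!\max_{w\in W(t)}q^\top\big(f(\hat z,w)-\hat A\hat z\big)dt,\label{eq M}\\
E&=\int_0^T\sum_{i,l}|q_i|\,\rad A_{il}\,\rad Z_l\,dt.\label{eq E}
\end{align}

\begin{lemma}
\label{lem bound}
Every solution of $\dot z\in\conv f(z,W(t))$ starting in $X$ satisfies $c^\top z(T)\le M+E$.
Some trajectory of (\ref{eq system}) with $z(0)\in X$ and $w(t)\in W(t)$ satisfies $c^\top z(T)\ge M-E$.
\end{lemma}
\begin{proof}
Such solutions stay in $Z$ by Lemma~\ref{lem compare}.
Differentiating $q^\top z$ gives
$$c^\top z(T)=q(0)^\top z(0)+\int_0^Tq^\top(\dot z-\hat Az)\,dt.$$
For $z\in Z(t)$ and $w\in W(t)$, we have
$$f(z,w)-\hat Az=f(\hat z,w)-\hat A\hat z+(\tilde A-\hat A)(z-\hat z),$$
where $\tilde A\in A(t)$ is the mean of $\partial f/\partial z$ on the segment from $\hat z$ to $z$.
The last term contributes at most $E$ in absolute value, which proves the first claim.
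For the second, choose $z(0)$ and a measurable $w$ attaining the maxima in (\ref{eq M}).
\end{proof}

\subsection{Pruning algorithm}
Let $W[j\leftarrow\zeta]$ denote $W$ with its $j$th component replaced by $\zeta$, and likewise for vectors.
For $\zeta\in[\lo w_j,\up w_j]$, the interval
$$S_j(t,\zeta)=\sum_iP_i(t)\,\bB_{ij}\big(Z(t),W(t)[j\leftarrow\zeta]\big)$$
encloses the derivative of the Hamiltonian $p^\top f$ with respect to $w_j$.
Let $K_j(t)$ be the set of $\zeta\in[\lo w_j,\up w_j]$ such that
\begin{equation}
\label{eq test}
\int_\alpha^\zeta\up S_j(t,\xi)\,d\xi\ge0,\qquad\int_\zeta^\beta\lo S_j(t,\xi)\,d\xi\le0
\end{equation}
for all $\alpha\in[\lo w_j,\zeta]$ and $\beta\in[\zeta,\up w_j]$.
If $\lo S_j(t,\cdot)>0$ then $K_j(t)=\{\up w_j\}$, and if $\up S_j(t,\cdot)<0$ then $K_j(t)=\{\lo w_j\}$.
When $S_j$ does not depend on $\zeta$, (\ref{eq test}) is just this sign test.

For any $z\in Z(t)$, $p\in P(t)$ and $w\in W(t)$, every maximizer of $\zeta\mapsto p^\top f(z,w[j\leftarrow\zeta])$ over $[\lo w_j,\up w_j]$ satisfies (\ref{eq test}).
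Hence $K_j(t)$ is nonempty.
The conditions (\ref{eq test}) are closed in $\zeta$ and in the endpoints of $(Z,P,W)$.
So $K_j(t)$ is compact, and its extreme values are semicontinuous in these endpoints, hence measurable in $t$.

The algorithm starts from $(X^0,W^0)=(\cZ,\cW)$.
With a superscript $k$ on all objects associated with $(X^k,W^k)$, it sets
\begin{align*}
W^{k+1}_j(t)&=[\min K^k_j(t),\max K^k_j(t)],\\
X^{k+1}_l&=\begin{cases}\{\up z_l\}&\text{if }\lo P^k_l(0)>0,\\ \{\lo z_l\}&\text{if }\up P^k_l(0)<0,\\ [\lo z_l,\up z_l]&\text{otherwise.}\end{cases}
\end{align*}
Its outputs are $L^k=\max_{i\le k}(M^i-E^i)$ and
$$U^k=\min\Big\{\max_{x\in Z^k(T)}c^\top x,\ \min_{i\le k}(M^i+E^i)\Big\}.$$

\begin{theorem}
\label{th sound}
Let $f$ be continuously differentiable and let Assumption~\ref{as exist} hold.
For all $c$ and $k\ge0$, we have $U^k-L^k\le2E^k$ and
$$L^k\le J(c)\le U^{k+1}\le U^k\le\max_{x\in Z^0(T)}c^\top x.$$
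In particular, the intervals $I^k=\prod_i[-U^k(-e_i),U^k(e_i)]$ satisfy $\cR\subseteq I^{k+1}\subseteq I^k\subseteq Z^0(T)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem compare}(b) and isotonicity, a smaller restriction has smaller $Z$, $A$, $P$, $S_j$ and $K_j$.
Since $(X^1,W^1)$ is contained in $(X^0,W^0)$, all these objects are nested in $k$.
This gives the last two inequalities.

Take a maximizer as in Lemma~\ref{lem pmp}.
We show by induction that $z^*(0)\in X^k$ and $w^a(t)\in W^k(t)$ for all $a$ and almost all $t$.
This is clear for $k=0$.
If it holds for $k$, Lemma~\ref{lem compare}(a) gives $z^*\in Z^k$.
The matrix in the equation of $p^*$ then belongs to the convex set $A^k(t)$, so $p^*\in P^k$.
Each $w^a(t)$ maximizes the Hamiltonian in each coordinate separately, hence $w^a_j(t)\in K^k_j(t)$.
The condition on $z^*(0)$ gives $z^*(0)\in X^{k+1}$, which completes the induction.

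By Lemma~\ref{lem bound} and $z^*(T)\in Z^k(T)$, we obtain $L^k\le J(c)\le c^\top z^*(T)\le U^k$.
The bound $U^k-L^k\le2E^k$ is immediate.
\end{proof}

Each step integrates two monotone systems in $\R^{2n}$, the linear equation of $q$, and the quadratures (\ref{eq M})--(\ref{eq E}).
The maximum over $w$ in (\ref{eq M}) is explicit for input-affine systems.
Otherwise it is a static problem of the same type as (\ref{eq tight}).

\subsection{Convergence to the interval hull}
Convergence requires Jacobian bounds that shrink with their arguments.

\begin{assum}
\label{as smooth}
The vector field $f$ is $C^2$.
On bounded sets, $|\bA(Z,W)|+|\bB(Z,W)|\le C(|Z|+|W|)$.
Jacobian entries that vanish identically are enclosed by $\{0\}$.
Column $j$ of $\bB$ does not depend on $W_l$ if $\partial^2f/\partial w_j\partial w_l\equiv0$.
\end{assum}

For a $C^2$ vector field, the exact ranges of the Jacobian entries satisfy these conditions.

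\begin{lemma}
\label{lem width}
Under Assumption~\ref{as smooth}, a restriction of size $\delta=|X|+\int_0^T|W(t)|dt$ satisfies $|Z(t)|+|P(t)|\le C\delta$ and $E\le C\delta^2$.
The constant depends on $\cZ$ and $\cW$ only through a bounded set containing all $Z^0(t)\times\cW$.
\end{lemma}
\begin{proof}
By (D1) and Lipschitz continuity, $\|\up g-\lo g\|\le C(|Z|+|W|)$.
Gr\"onwall's inequality gives $|Z(t)|\le C\delta$, and thus $\int_0^T|A|dt\le C\delta$.
Since $A$ is bounded, so are $P$ and $q$.
The same argument gives $|P(t)|\le C\int_t^T(|P|+|A|)ds$, hence $|P(t)|\le C\delta$.
The bound on $E$ follows from (\ref{eq E}).
\end{proof}

Fix a nominal point $(z^\circ_0,w^\circ)$ whose trajectory $z^\circ$ under the constant input $w^\circ$ exists on $[0,T]$.
Define its costate and switching functions by
$$-\dot p^\circ=\frac{\partial f}{\partial z}(z^\circ,w^\circ)^\top p^\circ,\quad\sigma^\circ_j={p^\circ}^\top\frac{\partial f}{\partial w_j}(z^\circ,w^\circ),$$
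with $p^\circ(T)=c$.

In a sparse system, $\sigma^\circ_j$ may vanish at $T$ for structural reasons, and we want to allow this.
Draw an edge from state $l$ to state $i$ if $\partial f_i/\partial z_l\not\equiv0$.
Let $\mu_l$ be the length of a shortest path from $l$ to $\{i\mid c_i\ne0\}$, and let $\nu_j=\min\{\mu_i\mid\partial f_i/\partial w_j\not\equiv0\}$.
Variables with $\mu_l=\infty$ or $\nu_j=\infty$ have no influence on $c^\top z(T)$, and can be deleted from the model used for direction $c$.
Two inputs $j\ne l$ are said to \emph{interact} if $\partial^2f/\partial w_j\partial w_l\not\equiv0$.

\begin{definition}
\label{def regular}
The nominal point is \emph{regular} for $c$ if all $\mu_l$ and $\nu_j$ are finite and:
\begin{itemize}
\item[(R1)] $p^\circ_l(0)\ne0$ for all $l$;
\item[(R2)] the zeros of each $\sigma^\circ_j$ in $[0,T)$ are simple, and $\liminf_{t\to T}|\sigma^\circ_j(t)|/(T-t)^{\nu_j}>0$;
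\item[(R3)] the switching functions of interacting inputs have no common zero in $[0,T)$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{th rate}
Under Assumption~\ref{as smooth}, there exist $C,r_0>0$ with $Cr_0\le1/2$ such that the following holds for all intervals $\cZ\ni z^\circ_0$ and $\cW\ni w^\circ$ of width at most $r\le r_0$.
Assumption~\ref{as exist} is satisfied and $U^0-L^0\le(Cr)^2$.
If the nominal point is regular for $c$, then
\begin{equation}
\label{eq rate}
0\le U^k-J(c)\le U^k-L^k\le(Cr)^{2k+2}\quad\forall k\ge0.
\end{equation}
If it is regular for all $c=\pm e_i$, the intervals $I^k$ thus converge to the interval hull of $\cR$, and accuracy $\varepsilon$ is reached after $O(n\log(1/\varepsilon))$ integrations.
\end{theorem}
\begin{proof}
The point $\{z^\circ(t)\}$ solves the embedding with input $\{w^\circ\}$.
By continuous dependence, $Z^0$ exists and stays in a fixed bounded set for small $r$.
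All constants below are independent of $k$, $r$, $\cZ$ and $\cW$.
Let $\delta_k$ be the size of $(X^k,W^k)$.
Set $\epsilon_0=(1+T)r\ge\delta_0$, and $\epsilon_k=\delta_k$ for $k\ge1$.
Lemma~\ref{lem width} gives $U^k-L^k\le C\epsilon_k^2$, which proves the claim for $k=0$.
It remains to show, in the regular case, that
\begin{equation}
\label{eq contraction}
\epsilon_{k+1}\le Cr\epsilon_k.
\end{equation}

\emph{Step 1: widths near the final time.}
We claim for $e=0,\dots,n$ that if $\mu_l\ge e$, then $P^0_l(t)$ has magnitude at most $C(T-t)^e$ and width at most $Cr(T-t)^e$.
The case $e=0$ is Lemma~\ref{lem width}.
Assume the claim for $e$ and let $\mu_l\ge e+1$, so that $P^0_l(T)=\{0\}$.
In reversed time, the velocities of both endpoints of $P^0_l$ lie in $\sum_iA^0_{il}P^0_i$.
Only indices with $\mu_i\ge e$ contribute to this sum, and $|A^0|\le Cr$.
The sum thus has magnitude at most $C(T-t)^e$ and width at most $Cr(T-t)^e$.
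Integration proves the claim for $e+1$.

It follows that the interval $\sum_iP^0_i(t)\bB_{ij}(Z^0(t),\cW)$ has width at most $Cr(T-t)^{\nu_j}$.
It contains $\sigma^\circ_j(t)$ and all $S^k_j(t,\zeta)$.

\emph{Step 2: localization.}
By (R2), $\sigma^\circ_j$ has finitely many zeros in $[0,T)$.
Around each of them, choose a \emph{window} $I\subset[0,T)$, which is a compact interval and a relative neighborhood of the zero.
By (R2) and (R3), we can arrange that on $I$ we have $|\dot\sigma^\circ_j|\ge2\kappa$ for a fixed $\kappa>0$, and $\sigma^\circ_l\ne0$ for all $l$ interacting with $j$.
Outside its windows, $|\sigma^\circ_j(t)|\ge\gamma(T-t)^{\nu_j}$ for a fixed $\gamma>0$.
For small $r$ and all $k\ge1$, Step 1 and (R1) therefore give:
\begin{itemize}
\item $X^k$ is a point;
\item $W^k_j(t)$ is a point for $t<T$ outside the windows of $j$;
\item on a window $I$ of $j$, each input $l$ interacting with $j$ has $W^k_l(t)=\{w^I_l\}$, where $w^I_l$ is independent of $t$ and $k$.
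\end{itemize}

\emph{Step 3: contraction on a window.}
Fix a window $I=[a,b]$ of $j$ with $\dot\sigma^\circ_j\ge2\kappa$; the other sign is symmetric.
Complete the values $w^I_l$ into a vector $w^I\in\cW$.
With $(z^*,p^*)$ from Lemma~\ref{lem pmp}, set
$$\varphi(t,\zeta)=p^*(t)^\top\frac{\partial f}{\partial w_j}\big(z^*(t),w^I[j\leftarrow\zeta]\big).$$
The functions $z^*,p^*$ are within $Cr$ of $z^\circ,p^\circ$, since both pairs lie in $Z^0\times P^0$.
By their differential equations, the same holds for their derivatives.
The second derivatives of $f$ being continuous, we obtain for small $r$ that $\partial\varphi/\partial t\ge\kappa$ almost everywhere on $I$, for every $\zeta$.

The proof of Theorem~\ref{th sound} gives $z^*\in Z^k$ and $p^*\in P^k$.
Neither $\partial f/\partial w_j$ nor its enclosure depends on the other inputs that do not interact with $j$.
Hence $\varphi(t,\zeta)\in S^k_j(t,\zeta)$ on $I$ for all $k\ge0$.
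Moreover $|S^k_j(t,\zeta)|\le C_0\epsilon_k$ on $I$ for a constant $C_0$.
For $k=0$ this follows from Step 1.
For $k\ge1$ it follows from Lemma~\ref{lem width}, because the interacting inputs are points.

Let $\tau>2C_0\epsilon_k/\kappa$.
For $t,t+\tau\in I$ and all $\zeta$,
\begin{align*}
\lo S^k_j(t+\tau,\zeta)&\ge\varphi(t,\zeta)+\kappa\tau-C_0\epsilon_k\\
&>\varphi(t,\zeta)+C_0\epsilon_k\ge\up S^k_j(t,\zeta).
\end{align*}
If there were $\alpha\in K^k_j(t+\tau)$ and $\beta\in K^k_j(t)$ with $\alpha<\beta$, then (\ref{eq test}) would give the contradiction
$$0\le\int_\alpha^\beta\up S^k_j(t,\xi)d\xi<\int_\alpha^\beta\lo S^k_j(t+\tau,\xi)d\xi\le0.$$
Therefore $\up W^{k+1}_j(t)\le\lo W^{k+1}_j(t+\tau)$.
If $\tau<b-a$, integrating this inequality over $[a,b-\tau]$ yields
$$\int_a^b|W^{k+1}_j|\le\int_{b-\tau}^b\up W^{k+1}_j-\int_a^{a+\tau}\lo W^{k+1}_j\le\tau r.$$
The bound $\tau r$ is trivial if $\tau\ge b-a$.
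Letting $\tau$ decrease to $2C_0\epsilon_k/\kappa$ and summing over the finitely many windows proves (\ref{eq contraction}).
Thus $\epsilon_k\le(Cr)^{k+1}$, and (\ref{eq rate}) follows after enlarging $C$ and reducing $r_0$.
\end{proof}

The user does not need to know $C$ or $r_0$.
The bounds are always valid by Theorem~\ref{th sound}, and $U^k-L^k$ is computed along the way.

\subsection{Comments on regularity}
\begin{prop}
\label{prop generic}
Fix $(z^\circ_0,w^\circ)$ and $T$, and consider the $C^2$ vector fields whose nominal trajectory exists on $[0,T]$, with the topology of $C^2$ convergence on compact sets.
\begin{itemize}
\item[(a)] Those for which the nominal point is regular for all $c=\pm e_i$ contain an open dense set.
\item[(b)] If no inputs interact and no $\partial f/\partial w_j$ vanishes at any point of the nominal trajectory, then the nominal point is regular for almost every $c$.
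\end{itemize}
\end{prop}
\begin{proof}
We use the following fact.
If $\alpha:[0,T]\to\R$ and $v:[0,T]\to\R^n\setminus\{0\}$ are $C^1$, then for almost every $\beta\in\R^n$ the function $\alpha+\beta^\top v$ has only simple zeros, and none in a given finite set.
Indeed, a multiple zero at which $v_l\ne0$ makes $\beta_l$ a critical value of $-(\alpha+\sum_{i\ne l}\beta_iv_i)/v_l$.
The theorems of Sard and Fubini show that such $\beta$ form a null set.
A zero at a given time confines $\beta$ to a hyperplane.

(a) Consider the following conditions for all $c=e_i$: (R1) holds, and the $\sigma^\circ_j$ have simple zeros, distinct from $T$ and from those of each other.
They imply regularity for $\pm e_i$, with $\nu_j=0$.
They are open, since $p^\circ$ and $\sigma^\circ_j$ depend continuously on $f$ in $C^1([0,T])$.

For density, approximate $f$ on a large compact set by a trigonometric polynomial $\tilde f$, and let $f_\lambda=(1-\lambda)\tilde f+\lambda\mathbf{1}\mathbf{1}^\top z$.
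This field is analytic and globally Lipschitz, so the entries of $p^\circ(0)$ are analytic in $\lambda\in\R$.
At $\lambda=1$ they are entries of $\exp(T\mathbf{1}\mathbf{1}^\top)$, hence positive.
So (R1) holds for all $e_i$ at some arbitrarily small $\lambda$.
Now add $\sum_j\beta_j(w_j-w^\circ_j)$ with $\beta_j\in\R^n$.
This leaves $z^\circ$ and $p^\circ$ unchanged and adds $\beta_j^\top p^\circ$ to $\sigma^\circ_j$.
As $p^\circ$ never vanishes, the above fact lets us choose arbitrarily small $\beta_1,\dots,\beta_m$ in turn so that all conditions hold.

(b) Let $\Psi$ be the transition matrix of the linearization.
Then $p^\circ(0)=\Psi(T,0)^\top c$ has no zero entry for almost every $c$.
Also $\sigma^\circ_j=c^\top v_j$, where $v_j(t)=\Psi(T,t)\,\partial f/\partial w_j$ never vanishes.
Apply the fact with $\alpha=0$ and the finite set $\{T\}$.
\end{proof}

\begin{remark}
Without some nondegeneracy, third order is out of reach at polynomial cost.
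This follows from a standard reduction, cf.~\cite{kreinovich}.
For a graph, let $\dot z_a=0$ with $z_a(0)\in[0,r]$ at each vertex $a$, and let $\dot z_0=\sum(z_a-z_b)^2$ with $z_0(0)=0$, the sum being over the edges.
The maximum of $z_0(1)$ is $r^2$ times the size of a maximum cut.
An error bound $Cr^3$ reveals this size when $r<1/(2C)$.
Unless $\mathrm{P}=\mathrm{NP}$, no algorithm polynomial in $n$ and $\log(1/r)$ can thus guarantee such a bound for all these systems with $\log C$ polynomial in $n$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Input-affine systems with large intervals}
\label{sec large}
For large $r$ the above iteration may stall.
We now fix $\cZ$ and $\cW$ of any size, under Assumptions~\ref{as exist} and~\ref{as smooth}, and suppose that
$$f(z,w)=F_0(z)+\sum_jw_jF_j(z).$$
Relaxed trajectories are then ordinary ones, and $\cR$ is compact.
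We add the switching functions $\sigma_j=p^\top F_j(z)$ as redundant states, so that $y=(z,p,\sigma)$ follows
\begin{equation}
\label{eq extended}
\dot z=f,\qquad\dot p=-\frac{\partial f}{\partial z}^{\!\top}p,\qquad\dot\sigma_j=G_j(z,p,w),
\end{equation}
where $G_j=p^\top\big(\frac{\partial F_j}{\partial z}f-\frac{\partial f}{\partial z}F_j\big)$ does not depend on $w_j$.
A maximizer of Lemma~\ref{lem pmp} gives a solution $y^*$ whose input lies almost everywhere in the face $\Gamma(t)$ of $\cW$ maximizing $\sigma^*(t)^\top w$.
We consider two conditions.
\begin{itemize}
\item[(G1)] \emph{Quadratic growth:} there exist $x^*$ and $\gamma>0$ such that $c^\top x\le J(c)-\gamma\|x-x^*\|^2$ for all $x\in\cR$.
\item[(G2)] \emph{Transversal switching:} for some maximizer $y^*$, whenever $\sigma^*_j(t)=0$ we have $G_j(z^*(t),p^*(t),w)\ne0$ for all $w\in\Gamma(t)$.
\end{itemize}

\begin{remark}
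Condition (G1) holds for almost every $c$.
By Alexandrov's theorem~\cite{evans}, the convex function $J$ has a second-order expansion at almost every point.
At such a point, since $J$ is also globally Lipschitz, there is $K>0$ with $J(c+v)\le J(c)+v^\top x^*+K\|v\|_2^2$ for all $v$, where $x^*=\nabla J(c)$.
Taking $v=(x-x^*)/(2K)$ in $(c+v)^\top x\le J(c+v)$ gives (G1).

Condition (G2) is a real restriction, as it excludes singular arcs.
It holds for all $c\ne0$ for planar systems $\dot z=F_0(z)+w$ whose off-diagonal Jacobian entries never vanish, such as the FitzHugh--Nagumo model.
Indeed, there $\sigma=p\ne0$, and $p_1=0$ implies $G_1=-p_2\,\partial F_{0,2}/\partial z_1\ne0$, with the symmetric statement for $p_2$.
\end{remark}

\subsection{Bisection algorithm}
Let $Y$ be an interval of values of $y$, with $\sigma_j$-component $[\lo\sigma_j,\up\sigma_j]$.
For $h>0$, define $W^h_j(Y)$ as the interval with endpoints
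$$\lo w_j+(\up w_j-\lo w_j)\sat(\lo\sigma_j/h),\quad\up w_j-(\up w_j-\lo w_j)\sat(-\up\sigma_j/h),$$
where $\sat$ is the projection onto $[0,1]$.
The interval $W^h(Y)$ is Lipschitz in $Y$ and grows with $Y$ and $h$.
It contains all maximizers of $\sigma^\top w$ over $\cW$, for each $\sigma$ allowed by $Y$.
Its $j$th component is a point when $\lo\sigma_j\ge h$ or $\up\sigma_j\le-h$.

The algorithm starts from one cell, a cube $Q^0$ of side $h_0>0$ containing a maximizer of $c^\top x$ over $\cR$.
At level $\ell$, the cells have side $h=2^{-\ell}h_0$ and are processed as follows.
\begin{enumerate}
\item For each cell $Q$, integrate the tight embedding of the time reversal of (\ref{eq extended}), with input $W^h(Y)$, from $Y(T)=Q\times\{c\}\times c^\top\bB(Q,\cW)$.
Let $Y_z$ be its $z$-component.
\item If $Y_z(t)$ becomes disjoint from $Z^0(t)$, discard $Q$.
If $|Y(t)|$ exceeds $1$ before that, stop and assign the restriction $(\cZ,\cW)$ to $Q$.
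Otherwise assign $(Y_z(0)\cap\cZ,W^h(Y(\cdot)))$.
\item Compute $M$ and $E$ for each restriction.
Let $L_\ell$ and $U_\ell$ be the largest values of $M-E$ and $M+E$, respectively.
\item Discard the cells with $M+E<L_\ell$, and split each other cell into $2^n$ cubes.
\end{enumerate}
The tests in step 2 keep $Y_z$ bounded and thus exclude finite escape.

\begin{theorem}
\label{th large}
For an input-affine system under Assumptions~\ref{as exist} and~\ref{as smooth}, we have $L_\ell\le J(c)\le U_\ell$ for all $\ell$.
If (G1) and (G2) hold, there exist $\rho,C,N>0$ such that for $h_0\le\rho$, every level has at most $N$ cells and $U_\ell-L_\ell\le C4^{-\ell}$.
\end{theorem}
\begin{proof}
If a maximizer $y^*$ ends in $Q$, then $y^*\in Y$ by Lemma~\ref{lem compare}(a), and its input lies in $W^h(Y)$.
The maximizer thus belongs to the restriction of $Q$.
By Lemma~\ref{lem bound}, $L_\ell\le J(c)\le M+E$ for this cell, which is therefore never discarded.
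This proves the first claim.
Assume now (G1) and (G2), so that $z^*(T)=x^*\in Q^0$.

\emph{Step 1: behavior near $y^*$.}
Fix $t_0$, and let $h$ be small and $Y$ be close to $\{y^*(t_0)\}$.
If $\sigma^*_j(t_0)\ne0$, then $W^h_j(Y)$ is the corresponding endpoint of $\cW_j$.
Hence $W^h(Y)\subseteq\Gamma(t_0)$.
If $\sigma^*_j(t_0)=0$, then $G_j(z^*(t_0),p^*(t_0),\cdot)$ has a strict constant sign on the convex set $\Gamma(t_0)$.
By (\ref{eq tight}) and continuity, $\lo\sigma_j$ and $\up\sigma_j$ then move in the same direction with speeds bounded away from zero.

By compactness, there exist $\eta\in(0,1]$, $\kappa>0$ and a partition of $[0,T]$ into $N_0$ intervals with the following property.
For each piece and each $j$, one of two alternatives holds throughout the piece, for all $h\le\eta$ and all $Y$ within $\eta$ of $y^*(t)$.
Either $W^h_j(Y)$ is a point, or $\lo\sigma_j$ and $\up\sigma_j$ move in one fixed direction with speeds at least $\kappa$.

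\emph{Step 2: width of the embedding.}
We work in reversed time, with $h\le\eta$, as long as $Y$ is within $\eta$ of $y^*$.
Consider a piece and an index $j$ of the second kind, with increasing endpoints; the other case is symmetric.
Let $a$ be the infimum of the times in this piece at which $\up\sigma_j>-h$ and $\lo\sigma_j<h$, if there are any.
Then $\lo\sigma_j(a)\ge-h-|Y(a)|$.
After a delay $(2h+|Y(a)|)/\kappa$, we have $\lo\sigma_j\ge h$ for the rest of the piece.

So $W^h(Y)$ is a point outside at most $mN_0$ time intervals, with starting times $a_1\le a_2\le\cdots$ and lengths $\tau_i=(2h+|Y(a_i)|)/\kappa$.
The initial width is at most $Ch$.
Gr\"onwall's inequality as in Lemma~\ref{lem width} gives
$$|Y(s)|\le C\Big(h+\sum_{i:\,a_i<s}\tau_i\Big).$$
Here $C$ involves the Lipschitz constant of the decomposition but not that of $W^h$, so it is independent of $h$.
Thus $\tau_i\le C(h+\sum_{i'<i}\tau_{i'})$.
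By induction on $i$, there is $C_1\ge1$ such that
\begin{equation}
\label{eq tube}
\sup|Y|+\int|W^h(Y)|\le C_1h.
\end{equation}

Take $\rho=\eta/(2C_1)$.
For $Q^0$, the interval $Y$ contains $y^*$.
By (\ref{eq tube}) it stays within $\eta/2$ of $y^*$, and so it extends to all of $[0,T]$.
By Lemma~\ref{lem compare}(b), it contains the solution for every later cell.
Hence (\ref{eq tube}) holds on $[0,T]$ for all cells, and $|Y|$ never exceeds $1$.
Lemma~\ref{lem width} gives $E\le Ch^2$ for all restrictions, so $U_\ell-L_\ell\le Ch^2$.

\emph{Step 3: number of cells.}
Let $Q$ be a cell that is split.
Lemma~\ref{lem bound} gives a trajectory $\tilde z$ in its restriction, with input $\tilde w$, such that
$$c^\top\tilde z(T)\ge M-E\ge L_\ell-2E\ge J(c)-Ch^2.$$
By (G1), $\|\tilde z(T)-x^*\|\le Ch$.
Integrate (\ref{eq extended}) backward with input $\tilde w$ from a point of $Y(T)$, whose $z$-component is some $x\in Q$.
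This solution stays in $Y$, by Lemma~\ref{lem compare}(a) with the open-loop input $t\mapsto W^h(Y(t))$.
At time $0$, its $z$-component is thus within $C_1h$ of $\tilde z(0)$.
Both trajectories have the same input and lie in a fixed bounded set, so $\|x-\tilde z(T)\|\le Ch$.
All split cells therefore meet the ball of radius $Ch$ around $x^*$.
They have side $h$ and disjoint interiors, so their number is bounded independently of $\ell$.
\end{proof}

\subsection{Initialization}
The condition $h_0\le\rho$ can be met without knowing $\rho$.

\begin{coro}
\label{coro large}
For input-affine systems under Assumptions~\ref{as exist} and~\ref{as smooth}, there is an algorithm whose lower and upper bounds converge to $J(c)$.
If (G1) and (G2) hold, it reaches accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ integrations as $\varepsilon\to0$.
\end{coro}
\begin{proof}
Replace an input by its averages over $i$ equal time steps.
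The primitive of the difference is $O(1/i)$, so integration by parts and Gr\"onwall's inequality show that the endpoint moves by at most $C/i$.
Rounding these averages and the initial state to a grid of step $1/i$ has an effect of the same order.
The constants are computable from bounds on the $F_j$ and their Jacobians over $Z^0$.
For any $\eta>0$, finitely many simulations thus give a subset of $\cR$ that is $\eta$-dense in $\cR$.

If $J_\eta$ is the maximum of $c^\top x$ on this subset, then $J_\eta\le J(c)\le J_\eta+\eta\|c\|_1$.
Let $Q^0$ be a smallest cube containing the $\eta$-neighborhoods of the simulated points with $c^\top x\ge J_\eta-\eta\|c\|_1$.
It contains all maximizers, and under (G1) its side is $O(\sqrt\eta)$.

For $\eta=2^{-b}$, $b=1,2,\dots$, run this initialization followed by the bisection algorithm.
Interleave the runs so that run $b$ receives a fraction $2^{-b}$ of the integrations, and output the best bounds found so far.
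All bounds are valid, and those of the initializations converge.
Under (G1) and (G2), some fixed run has $h_0\le\rho$, and Theorem~\ref{th large} applies to it.
\end{proof}

Unlike in Section~\ref{sec pruning}, the number of integrations here has a factor at least exponential in $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to a disturbed unicycle}
\label{sec unicycle}
Consider the model of~\cite{md},
$$\dot x=v\cos\theta+d_1,\quad\dot y=v\sin\theta+d_2,\quad\dot\theta=\omega+d_3,$$
with known constant controls $v>0$ and $\omega\ne0$.
We bound $x(T)$ from above, so $y$ and $d_2$ are deleted.
We use the tight decomposition and the exact ranges of the Jacobian.

\subsection{Order of the error}
For the nominal input $d=0$, we have $\theta^\circ(t)=\theta^\circ_0+\omega t$.
The switching function of $d_1$ equals $1$.
That of $d_3$, for which $\nu=1$, is
$$p^\circ_\theta(t)=\frac v\omega\big(\cos\theta^\circ(T)-\cos\theta^\circ(t)\big).$$
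The nominal point is thus regular if $\sin\theta^\circ(T)\ne0$ and $\cos\theta^\circ(T)\ne\cos\theta^\circ_0$.
When $\omega T$ is not a multiple of $2\pi$, this excludes finitely many initial headings modulo $2\pi$.

Let $|\theta(0)-\theta^\circ_0|\le r$ and $|d_3|\le r$, and write $s(t)=\sin\theta^\circ(t)$.
The tight embedding allows every heading within $r(1+t)$ of $\theta^\circ(t)$.
Up to $O(r^2)$, the heading uncertainty thus adds $rv\int_0^T(1+t)|s(t)|dt$ to its bound on $x(T)$.
Its contribution to the true maximum is
$$rv\Big(\Big|\int_0^Ts\Big|+\int_0^T\Big|\int_t^Ts\Big|\,dt\Big)+O(r^2).$$
Since $\int_0^Tt|s(t)|dt=\int_0^T\!\int_t^T|s|\,dt$, every decomposition function has an error of at least
$$rv\Big(\int_0^T|s|-\Big|\int_0^Ts\Big|\Big)-O(r^2).$$
This is of first order whenever $s$ changes sign, whereas at regular points our error after $k$ refinements is $O(r^{2k+2})$.

\subsection{An explicit instance}
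Take the values $v=0.5$, $\omega=0.3$, $|d_1|\le0.05$, $|d_3|\le0.03$ and $T=4$ of~\cite{md}, with $x(0)=0$ and $\theta(0)\in[-0.9,-0.8]$.
All headings lie in $(-\pi/2,\pi/2)$.
If $[\lo\theta,\up\theta]$ is the heading component of $Z$, then
$$P_\theta(t)=\Big[-v\int_t^4\sin\up\theta,\ -v\int_t^4\sin\lo\theta\Big].$$
Initially $\lo\theta=-0.9+0.27t$ and $\up\theta=-0.8+0.33t$.
The first pruning thus fixes $d_1=0.05$ and $\theta(0)=-0.8$, as well as $\dot\theta=0.33$ for $t<28/33$ and $\dot\theta=0.27$ for $8/3<t<4$.

Suppose more generally that $\dot\theta$ is fixed in this way outside $[a,b]$, with $a\le4/3\le b$.
Then $\lo\theta(4)=0.28+0.06a$ and $\up\theta(4)=0.28+0.06b$.
Let $\psi(a)=52/27-4a/9$, which has the fixed point $4/3$.
For $\psi(a)<t<4$, the function $\lo\theta$ is affine on $[t,4]$ with $\lo\theta(t)>-\lo\theta(4)$, so $\up P_\theta(t)<0$.
The function $\up\theta$ lies below the line of slope $0.27$ through $(4,\up\theta(4))$, and the same argument gives $\lo P_\theta(t)>0$ for $t<\psi(b)$.
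The next undecided times thus lie in $[\psi(b),\psi(a)]$.

After $k\ge1$ prunings, they lie in an interval around $4/3$ of length $\tau_k=\frac{20}{11}(4/9)^{k-1}$.
By (\ref{eq E}), $E^k\le vT(0.03\tau_k)^2$, and so
$$U^k-L^k\le0.012\,(16/81)^{k-1}.$$
The worst case switches once, at $t=4/3$, and the exact bound is
$$0.2+\frac12\Big(\frac{\sin0.8-\sin0.36}{0.33}+\frac{2\sin0.36}{0.27}\Big)\approx2.0579.$$
The tight decomposition alone gives
$$0.2+\frac12\Big(\frac{\sin0.8}{0.33}+\frac{10}{11}+\frac{\sin0.18}{0.27}\Big)\approx2.0730.$$
Its error of about $0.015$ cannot be reduced by any choice of decomposition function.
Five prunings bring the certified error below $2\cdot10^{-5}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
The mixed-monotone over-approximation of~\cite{md} is the first term of a nested sequence, obtained by embedding the costate and pruning the inputs.
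The sequence is valid for every continuously differentiable system whose initial embedding exists.
For $C^2$ systems with first-order accurate Jacobian bounds, small intervals and a regular nominal point, each step gains two orders in the width of the uncertainty, and the limit is the exact interval hull.
For input-affine $C^2$ systems, bisection gives a logarithmic number of integrations for large intervals, under transversal switching and quadratic growth.

The rates do not cover singular arcs, and we have not estimated how the constants depend on the horizon.
These two questions, and the effect of validated numerical integration, remain open.

\end{document}
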